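# Linear Sum Assignment with Edition: Real Costs in Nearly Optimal Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest way to transform a set of $n$ elements into a set of $m\ge n$ elements by substitutions, removals and insertions. For real costs, Bougleux and Brun solve this problem and its dual in $O(n^2m)$ time and $O(nm)$ space. We give a randomized algorithm that always returns exact primal and dual solutions, in $O(nm)+n^2\log^{O(1)}n$ expected time and $n\log^{O(1)}n$ working space. Neither bound depends on the size or precision of the costs, and the space does not depend on $m$. We also prove that any algorithm which writes the assignment in order, using time $T$ and $S$ bits of memory, has $TS=\Omega(n^2m)$. Up to logarithmic factors, the running time is therefore optimal and cannot be reached with less memory.

## 1 Introduction

In the linear sum assignment problem (LSAP), two sets of equal size must be put in bijection at minimum total cost. Error-tolerant matching, as used for the graph edit distance, also allows elements to be removed or inserted.

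**Problem 1 (LSAPE).** Let $\mathcal U=\{1,\dots,n\}$ and $\mathcal V=\{1,\dots,m\}$, with $n\le m$ by symmetry. Substituting $j$ for $i$ costs $c_{i,j}$, removing $i$ costs $c_{i,\epsilon}$, and inserting $j$ costs $c_{\epsilon,j}$. An *$\epsilon$-assignment* is a set of such operations involving each element exactly once. Find one of minimum cost. It is encoded by $\rho$, where $\rho_i\in\mathcal V\cup\{\epsilon\}$ is the image of $i$. The dual problem is to maximize $\sum_iu_i+\sum_jv_j$ over real vectors with $u_i+v_j\le c_{i,j}$, $u_i\le c_{i,\epsilon}$ and $v_j\le c_{\epsilon,j}$.

Bougleux and Brun [6] adapt the Hungarian method [18] to solve both problems in $O(n^2m)$ time. Their $O(nm)$ space bound counts the cost matrix, beside which they store $O(m)$ numbers. The later reduction to a rectangular LSAP [7] has the same worst-case time. Keeping the $n$ best columns of each row gives $O(nm+n^3)$.

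Faster methods are known for *integer* costs bounded by $C$. On square instances, scaling takes $O(n^{2.5}\log(nC))$ time [13]. Recent flow algorithms take nearly or almost quadratic time [8, 10, 14, 22], but they depend on $\log C$ and store data for every edge. Exact streaming algorithms use less space but make polynomially many passes [1, 9, 19]. For *real* costs, almost-linear time was recently reached for shortest paths with negative weights [15, 17]. We know of no published $O(n^{3-\gamma})$ bound, $\gamma>0$, for assignment with real costs, even with unlimited space.

In this report, the LSAPE with real costs is solved in $O(nm)+\tilde O(n^2)$ expected time and $\tilde O(n)$ space (Theorem 1). Here $\tilde O$ hides a fixed power of $\log n$ only. The model is the real RAM with arithmetic, comparisons and random bits, without rounding of reals. The input is read-only, the output is write-only, and space counts registers.

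We first reduce the problem to a few square LSAPs (Section 2). Each is solved on a growing sparse set of edges, chosen so that the accumulated reduced costs of *all* edges are nearly monotone (Section 3). Monotonicity gives the successive dual solutions a short approximate description, which bounds the time, the space and the number of edges needed (Section 4). A matching time–space lower bound follows (Section 5).

Several ingredients are borrowed. Averaging restricted dual solutions is a standard stabilization of column generation [3, 21]. Doubling the sampling rate of violated constraints is due to Clarkson [11], and we analyze it by an $\varepsilon$-net argument [16]. We also use ball growing [2], shrinking cores in the spirit of [4], and Eppstein's closest-pair technique [12]. The lower bound uses the method of Borodin and Cook [5].

## 2 Reduction to Square Assignments

### 2.1 Gains and dual variables

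As in [7], removal and insertion costs can be absorbed into the substitutions. Define the gains $g_{i,j}=\max\{0,\,c_{i,\epsilon}+c_{\epsilon,j}-c_{i,j}\}$. The pairs of positive gain in a maximum-gain matching are the substitutions of an optimal $\epsilon$-assignment. For $\alpha\in[0,\infty)^n$ and $J\subseteq\mathcal V$, put
$$\beta_j(\alpha)=\max\{0,\max_i(g_{i,j}-\alpha_i)\},\qquad F_J(\alpha)=\sum_i\alpha_i+\sum_{j\in J}\beta_j(\alpha).$$
By duality, $\min F_J$ is the maximum gain of a matching into $J$. At an optimum, the unmatched columns of $J$ have $\beta_j=0$. A minimizer of $F_{\mathcal V}$ gives the optimal dual solution $u_i=c_{i,\epsilon}-\alpha_i$, $v_j=c_{\epsilon,j}-\beta_j(\alpha)$.

If $|J|\le 2n$, pad the gains with zeros to a $2n\times2n$ matrix and solve this LSAP with its dual. Shift the dual variables so that the least row variable is $0$. All of them are then non-negative, and those of the original rows minimize $F_J$.

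The following is a standard property of submodular functions [20].

**Lemma 1.** If $J\subseteq J'$, $\alpha$ minimizes $F_J$ and $\alpha'$ minimizes $F_{J'}$, then the coordinatewise maximum $\alpha\vee\alpha'$ minimizes $F_{J'}$.

*Proof.* Each $\beta_j$ is non-increasing, and $\beta_j(\alpha\wedge\alpha')=\max\{\beta_j(\alpha),\beta_j(\alpha')\}$. Hence
$$F_J(\alpha\vee\alpha')\le F_J(\alpha')+F_J(\alpha)-F_J(\alpha\wedge\alpha')\le F_J(\alpha').$$
Now add $\beta_j(\alpha\vee\alpha')\le\beta_j(\alpha')$ for $j\in J'\setminus J$. ∎

### 2.2 Filtering the larger set

**Proposition 1.** For $m\ge2$, the LSAPE and its dual reduce, in $O(nm)$ expected time and $O(n)$ space, to an expected $O(\log^2m)$ LSAPs of size $2n$ with their duals.

*Proof.* Start with $J=\emptyset$, $\alpha=0$ and an empty buffer. To *present* a column $j$, put it in the buffer if $\beta_j(\alpha)>0$ and $j$ is in neither $J$ nor the buffer. This takes $O(n)$ time.

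When the buffer holds $n$ columns, *flush* it: solve the problem on $J$ and the buffer, raise $\alpha$ by Lemma 1, and let $J$ be the set of matched columns. Dropped columns have $\beta_j=0$, so $\alpha$ minimizes the new $F_J$. Since $\alpha$ only increases, a zero $\beta_j$ stays zero.

In round $q=0,\dots,\lceil\log_2m\rceil$, present $2^q$ independent uniform columns. In a last round, present all columns. Flush after each round. At the end $F_{\mathcal V}(\alpha)=F_J(\alpha)$, so the matching and $\alpha$ are optimal. Each $v_j$ can then be computed and written in $O(n)$ time.

After round $q$, the set $Y=\{j\notin J:\beta_j(\alpha)>0\}$ avoids the $2^q$ samples. It is determined by $J$ and the $n$ sets $\{j:g_{i,j}>\alpha_i\}$, so it has at most $(m+1)^{2n}$ possible values. Thus
$$\Pr[\,|Y|>xm2^{-q}\,]\le(m+1)^{2n}e^{-x}.$$
The next round buffers only columns of $Y$, hence $O(n\log m)$ columns in expectation. This gives $O(\log m)$ expected flushes per round. ∎

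## 3 Nearly Monotone Slacks

We now consider an $n\times n$ LSAP. Its $N=2n$ rows and columns are *nodes*, and its entries are *edges*. For a vector $z$ on the nodes, the reduced cost of $e=(i,j)$ is $\bar c_e(z)=c_{i,j}-z_i+z_j$. We write $x^-=\max\{0,-x\}$.

We assume $N$ is large, since bounded sizes are handled by the Hungarian method. "With high probability" means with probability $1-O(1/N)$. The parameters are
$$\ell=\lceil\log_2N\rceil,\quad h=8\ell^2,\quad A=3h^2\ell,\quad\delta=\frac1{2A},\quad\theta=\frac{\delta}{500\ell},\quad B=\frac{1000h}{\theta}.$$

**Lemma 2.** Let $X_1,X_2,\dots$ be indicators, and let $\pi_k$ be the probability that $X_k=1$ given the past. For $x>0$, each of the inequalities
$$\textstyle\sum X_k\le2\sum\pi_k+x,\qquad\sum\pi_k\le2\sum X_k+2x$$
holds for all partial sums with probability at least $1-e^{-x}$.

*Proof.* Both $\exp\sum(X_k-2\pi_k)$ and $\exp\sum(\pi_k/2-X_k)$ are non-negative supermartingales. Apply the maximal inequality. ∎

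### 3.1 The restricted problem

We use a classical perturbation against degeneracy. Consider the transportation problem with costs $c$ in which row $1$ supplies $2n$, every other row supplies $n$, and every column demands $n+1$. For the analysis, fix an integral optimal flow $x^*$ and an optimal dual vector $z^*$.

The support of $x^*$ connects all nodes. Indeed, a component avoiding row $1$, with $a<n$ rows and $b$ columns, satisfies $na=(n+1)b$, so $a=b=0$. Let $T^*$ be a spanning tree of the support. Since $\bar c(z^*)$ is non-negative and vanishes on $T^*$, summing along a tree path gives
$$\bar c_e(z)^-\le\sum_{f\in T^*}|\bar c_f(z)|\qquad\text{for all }e\text{ and }z.\tag1$$

The algorithm stores a growing set $H$ of edges, initially row $1$ and the diagonal.

**Lemma 3.** With $\tilde O(n^2)$ initial time and $O(|H|\log n)$ time per insertion into $H$, one can maintain a perfect matching $M\subseteq H$ and a vector $z$ such that $\bar c(z)\ge0$ on $H$, $\bar c(z)=0$ on $M$, and $\langle x^*,\bar c(z)\rangle\le0$.

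*Proof.* Initialize with the Hungarian method. After inserting $(i,j)$, unassign row $i$, lower $z_i$ to restore feasibility, and make one Hungarian augmentation.

Then direct the edges of $H$ from rows to columns, add the reversed edges of $M$, and take reduced costs as lengths. Subtract from $z$ the distances from row $1$. This preserves the first two conditions and joins row $1$ to every column by a path of zero reduced cost.

Put $n$ units on each edge of $M$ and send one unit along each of these $n$ paths. The result is a non-negative feasible flow $x$ with $\langle x,\bar c(z)\rangle=0$. Since $x^*$ is also optimal for the costs $\bar c(z)$, the last condition follows. ∎

### 3.2 Slacks and charts

Step $k$ of the algorithm uses the current vector $z^k$ and a step length $\eta_k>0$. The *slack* of $e$ before step $k$, and its running maximum, are
$$s_e^k=1+\sum_{l<k}\eta_l\,\bar c_e(z^l),\qquad\hat s^k_e=\max_{l\le k}s^l_e.$$
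Any current slack can be computed in constant time from $\sum\eta_l$ and $\sum\eta_lz^l$. The maxima are used only in the analysis. By Lemma 3,
$$\langle x^*,s^k\rangle\le n(n+1)\le N^2.\tag2$$

The *scales* are $r=1,2,4,\dots,R$, where $R$ is the least power of two that is at least $4N^3/\delta$. There are $O(\ell)$ of them.

**Definition 1 (chart).** A chart of scale $r$ is a set $W$ of nodes with a value $p_v$ for each $v\in W$.

The values predict $z$ on $W$ up to a common shift. Section 4 and Appendix A maintain a collection of charts which always has two properties.

- **(C1)** Every edge with $\hat s_e\le r$ has both ends in some chart of scale $r$.
- **(C2)** Each chart has a set of edges inside $W$, its *guards*, with $O(\ell)$ guards at each node. Every edge $e$ inside $W$ shares an end with a guard $f$ such that $\bar c_f(p)\le\bar c_e(p)$.

**Algorithm 1.** For $k=1,2,\dots,N^3$:

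1. Add all guards to $H$, and obtain $z=z^k$ from Lemma 3.
2. In each chart, let $\sigma$ be the lower median of $z_v-p_v$ over $W$, and put $d_v=z_v-p_v-\sigma$. Let $\Delta$ be the maximum of $|d_v|/r$ over all charts and their nodes. If $\Delta=0$, return $(M,z)$.
3. Choose $\eta_k$ with $\theta\le\eta_k\Delta\le2\theta$. Draw $U$ uniformly from $\{1,\dots,N^3\}/N^3$ and put $\lambda_k=U\theta/\eta_k$.
4. In each chart, a node *fails* if $|d_v|\ge r\lambda_k$. Put $q_v=z_v-\sigma$ if $v$ fails, and $q_v=p_v$ otherwise. An edge is *flagged* if $\bar c_e(q)\le-2r\lambda_k$ in some chart containing both its ends.
5. If this is the $f$-th step at which an edge is flagged, add it to $H$ with probability $2^{f-2\ell}$.
6. Update the slacks, then the charts and their guards.

Some node fails at every step that does not return, because $\lambda_k\le\Delta$. Inside a chart,
$$|\bar c_e(q)-\bar c_e(z)|<2r\lambda_k.\tag3$$
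A flagged edge therefore has negative reduced cost and is not in $H$. By line 5, each edge is flagged at most $2\ell$ times.

A guard $f=(i,j)$ belongs to $H$, so $\bar c_f(p)\ge-|d_i|-|d_j|$. By (C2), every edge inside a chart of scale $r$ then satisfies
$$\bar c_e(z)\ge-4r\Delta.\tag4$$

### 3.3 Monotonicity and optimality

Call $e$ *noisy* at step $k$ and scale $r$ if $\hat s^k_e\le2r$ and $|\bar c_e(z^k)|\ge r\lambda_k/(100h)$.

**Proposition 2.** With high probability:

(a) For all $e$ and $k$, we have $s^k_e\ge(1-\delta)\hat s^k_e$ and $\sum_{l<k}\eta_l|\bar c_e(z^l)|\le2\hat s^k_e$.

(b) Each edge is noisy at most $B$ times at each scale.

(c) If Algorithm 1 returns, then $M$ and $z$ are optimal for the LSAP and its dual.

*Proof.* Call $\eta_k\bar c_e(z^k)^-/\hat s^k_e$ the *loss* of $e$ at step $k$. If its losses sum to at most $\delta$, the total decrease of $s_e$ before step $k$ is at most $\delta\hat s_e^k$. Both inequalities in (a) then hold for $e$.

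Consider a step with $\hat s^k_e\le R$, and let $r$ be the least scale with $r\ge\hat s^k_e$. Put $x_k=\eta_k\bar c_e(z^k)^-/(4\theta r)$. The loss is at most $8\theta x_k$, and $x_k\le2$ by (C1) and (4). By (3), the edge is flagged whenever $U\le x_k$, which has probability at least $x_k/2-N^{-3}$.

There are at most $2\ell$ flags per edge. Lemma 2 with $x=5\ell$ thus gives $\sum x_k\le30\ell$ for all edges with high probability. So the steps with $\hat s^k_e\le R$ contribute a loss of at most $\delta/2$.

We next show by induction that $\hat s_f\le N^2$ on the support of $x^*$. If this holds before step $k$, the bound just proved covers every step up to $k$ for these edges. Their slacks are therefore still positive after step $k$. By (2) and the integrality of $x^*$, they are at most $N^2$.

Hence (a) holds on $T^*$. By (1), the total decrease of any slack is at most $2N^3$. The steps with $\hat s_e^k>R$ thus contribute a loss of at most $2N^3/R\le\delta/2$. This proves (a).

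For (b), the probability of being noisy at step $k$ is at most $100h\,\eta_k|\bar c_e(z^k)|/(\theta r)$. Sum over the steps with $\hat s^k_e\le2r$, bounding the last probability by $1$. By (a), the sum is at most $400h/\theta+1$, and Lemma 2 gives (b).

Finally, suppose $\Delta=0$. By (C1) and (4), $\bar c(z)\ge0$ on the support of $x^*$. Lemma 3 forces $\bar c(z)=0$ there, and (1) gives $\bar c(z)\ge0$ everywhere. Since $\bar c(z)=0$ on $M$, both are optimal. ∎

## 4 An algorithm for solving the LSAPE in small space

In Sections 4.1 and 4.2 we fix a scale $r$. All estimates are made on the event of Proposition 2.

### 4.1 Splits and weighted walks

An edge is *short* if currently $s_e\le r$. To *split* a set $W$ at a node $v$, grow the breadth-first balls $W_0=\{v\},W_1,\dots$ along short edges inside $W$. Stop at the first $j$ such that
$$|W_{j+1}\setminus W_j|\le\tfrac1\ell\min\{|W_j|,|W\setminus W_{j+1}|\}.$$
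The two pieces are the *ball* $W_{j+1}$ and the *remainder* $W\setminus W_j$. Every short edge inside $W$ lies inside one of them. The split takes $O(N|W_j|)$ time.

Each rejected index multiplies the size of the ball, or divides that of its complement, by more than $1+1/\ell$. Hence $j\le2\ell^2+1$, and the ball has diameter at most $h$ along short edges.

All sets used at scale $r$ come from the full node set by successive splits. We say that the larger piece continues the *lineage* of $W$. The other piece, if non-empty, starts a child lineage.

**Lemma 4.** The initial sizes of all lineages sum to $O(\ell N)$.

*Proof.* Let $a=\min\{|W_j|,|W\setminus W_{j+1}|\}$. A split removes $a$ nodes from a lineage. It creates a child of size at most $(1+1/\ell)a$, and also at most $\frac23|W|$. So there are at most $2\ell+1$ generations, and their total size grows by a factor of at most $1+1/\ell$ from one to the next. ∎

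Give each edge the weight
$$w_e=(1-1/h)^{\min\{A,\ \lceil A\max\{0,\,s_e/r-1\}\rceil\}}.$$
The exponent can be found with $O(\log A)$ comparisons. Define $\hat w_e$ in the same way from $\hat s_e$. It never increases, and by Proposition 2(a) its exponent exceeds that of $w_e$ by at most $1$.

A *walk* consists of $h$ moves. A move either stays in place, with weight $1$ and cost $0$, or follows an edge $e=(i,j)$, with weight $w_e$. The cost is then $c_{i,j}$ from row to column and $-c_{i,j}$ in the other direction. Let $w(P)$ be the product of the weights of a walk $P$, and $c(P)$ the sum of its costs. Then
$$\hat w(P)\le w(P)\le4\hat w(P).\tag5$$

A walk is *live* if all its edges have $\hat s_e\le2r$. Let $b(P)$ count the steps so far at which some edge of $P$ was noisy. For a live walk, $b(P)\le hB$.

Let $\mathcal P$ be a set of walks from one node which can only shrink over time. Define the non-increasing potentials
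$$\Phi=\sum_{P\in\mathcal P\text{ live}}\hat w(P)\Bigl(1-\frac{b(P)}{2hB}\Bigr),\qquad\Psi=\ln(1+\Phi)\in[0,h\ell].$$

A walk is *spoilt* during a period if it has a noisy edge at some step of the period, or if at the end it is not a live member of $\mathcal P$. An unspoilt walk from $v$ to $a$ satisfies, at each step $k$ of the period,
$$|z^k_v-z^k_a-c(P)|\le r\lambda_k/100.\tag6$$

**Lemma 5.** Suppose that, at the start of a period, a measure $\pi$ on $\mathcal P$ satisfies $\pi(P)\le80\hat w(P)/(1+\Phi)$. If $\Psi$ drops by $\psi$ during the period, the spoilt walks have measure at most $160hB\psi+N^{-h}$.

*Proof.* A walk that is not live at the start has $\hat w(P)\le N^{-3h}$. There are at most $N^h$ walks, so these have measure at most $N^{-h}$. Every other spoilt walk lowers $\Phi$ by at least $\hat w(P)/(2hB)$. The total drop of $\Phi$ is at most $(1+\Phi)\psi$. ∎

The lemma holds for every continuation of the run, even one that depends on a walk drawn from $\pi$.

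### 4.2 Construction and repair of the charts

A chart also stores its initial size $n_0$, a shrinking *core* $K\subseteq W$, and counters $\nu_j(v)$ for $v\in W$ and $1\le j\le h$. Let $\nu_0$ be the indicator of $K$. Write $w(v,x)$ for the weight of the move from $v$ to $x$, or $0$ if there is no such move.

**Algorithm 2.**

*Create a chart on a ball $W$.* Set $K=W$ and $\nu_j(v)=N^j$. Choose a uniform centre $a\in W$. For each $v\in W$, draw a walk $P$ from $v$ to $a$ inside $W$ with probability proportional to $w(P)$, and set $p_v=c(P)$.

*Build on a set $W$.* While $W\ne\emptyset$, split it at any node, create a chart on the ball, and continue with the remainder. This is done once at the start, on the full node set.

*Update a chart after step $k$.* Remove from $K$ the nodes with $|d_v|\ge r\lambda_k/2$. If $|K|<0.9n_0$, discard the chart and build on $W$. Otherwise, repair in turn each failed node that is still in $W$.

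*Repair $v$.* Repeat the following until it ends.

- If $\nu_h(v)<1/4$, split $W$ at $v$, create a chart on the ball, keep the remainder as $W$, and end. (Abandon the run if the ball meets $K$.)
- Otherwise make $40\ell+1$ attempts, stopping at the first rejection. If none is rejected, set $p_v$ to the median of their values and end.

*Attempt from $v$.* Set $v_h=v$. For $j=h,\dots,1$, compute $Z=\sum_{x\in W}w(v_j,x)\nu_{j-1}(x)$.

- If $Z<(1-1/h)\nu_j(v_j)$, set $\nu_j(v_j)=Z$ and reject.
- Otherwise choose $v_{j-1}=x$ with probability $w(v_j,x)\nu_{j-1}(x)/Z$.

A completed attempt yields a walk $P$ ending at $v_0\in K$. Its value is $p_{v_0}+c(P)$.

Property (C1) holds because an edge with $\hat s_e\le r$ was short at every split.

By induction, $\nu_j(v)$ is at least the total $\hat w$-weight of the $j$-move walks from $v$ to $K$ inside $W$. Indeed, this total never increases, and each reset to $Z$ preserves the bound. If $\nu_h(v)<1/4$, then by (5) no walk along short edges leads from $v$ to $K$. So the ball misses $K$ and the run is not abandoned.

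**Proposition 3.** With high probability, each node fails $\log^{O(1)}n$ times in each chart, and the initial sizes of all charts sum to $\tilde O(n)$. Algorithm 2 then takes $\tilde O(n^2)$ time and $\tilde O(n)$ space in total.

*Proof. Rejections.* A positive counter lies between $(1-1/h)^{Ah}$ and $N^h$. A rejection multiplies one counter by less than $1-1/h$. A chart therefore has $O(h^2An_0)$ rejections. Together with Lemma 4 and the limit of $N^3$ steps, this crudely bounds the number of series of attempts by $N^5$.

*Failures.* Fix a chart and a node $v$, and let $\mathcal P$ be the set of walks from $v$ to $K$ inside $W$. Until a rejection, the attempts of a series are independent and have the same law. Let $\pi(P)$ be the probability that one attempt yields $P$. Its transition probabilities telescope. Using (5) and $\nu_h(v)\ge\max\{1/4,\Phi\}$, we get
$$\pi(P)\le\frac{4w(P)}{\nu_h(v)}\le\frac{80\hat w(P)}{1+\Phi}.$$

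Call a value $X$ *central* if the walks of value at most $X$, and those of value at least $X$, each have $\pi$-measure at least $1/8$. An attempt gives a value that is too low with probability at most $1/8$, and likewise for too high. A series of $\kappa=40\ell+1$ attempts thus gives a non-central median with probability at most $2\cdot2^\kappa8^{-\kappa/2}\le2N^{-20}$. With high probability, all repaired values are central.

Suppose $v$ receives the central value $X$ and next fails at step $k$. By symmetry, assume $z^k_v-\sigma\ge X+r\lambda_k$. Consider the period from the repair through the core update of step $k$. An unspoilt walk $P$ ends at a node $a$ that is still in the core, so $p_a$ is unchanged. By (6),
$$z_v^k-\sigma<p_a+c(P)+0.51\,r\lambda_k.$$
Its value therefore exceeds $X$. So the spoilt walks have measure at least $1/8$, and Lemma 5 shows that $\Psi$ drops by $\Omega(1/(hB))$. Hence $v$ fails $O(h^2\ell B)$ times in this chart.

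*Discarded charts.* Consider the creation of a chart. A *sample* consists of a centre and one walk per node, and it defines a vector of values. For two such vectors, let $D(X,X')$ be the least $\xi$ such that, for some shift $\tau$, we have $|X_v-X'_v-\tau|\le\xi$ at all but $n_0/50$ nodes.

Let $\mu$ be the least number such that $\Pr[D(X,X')\le\mu]\ge3/4$ for two independent samples. Call $X$ *typical* if $\Pr_{X'}[D(X,X')\le\mu]\ge1/2$. By Markov's inequality, the sample $X$ actually used is typical with probability at least $1/2$.

Suppose that $X$ is typical and the chart is eventually discarded. For each pair $(v,a)$, let $\mathcal P_{v,a}$ be the set of walks from $v$ to $a$ inside the current set of the lineage. We claim that, in a fresh sample from the distribution at creation, the expected fraction of walks spoilt during the chart's life exceeds $1/1000$.

Assume not. Then a sample is *clean*, meaning that at most $n_0/100$ of its walks are spoilt, with probability at least $0.9$. By (6), two clean samples satisfy $D\le r\lambda_k/50$ for every step $k$ of the chart's life. Since $0.9^2>3/4$, we get $\mu\le r\lambda_k/50$ for all these $k$.

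By typicality, some clean sample $X'$ has $D(X,X')\le\mu$. So there is a fixed set $G$ of at least $0.97n_0$ nodes on which, at each step, the numbers $z^k_v-X_v$ lie in an interval of length $0.06\,r\lambda_k$. While $G\subseteq K$, we have $p=X$ on $G$, and the median $\sigma$ lies in this interval. No node of $G$ then leaves the core. By induction the chart is never discarded, a contradiction. This proves the claim.

At creation, the total $w$-weight of $\mathcal P_{v,a}$ is at least $\max\{1,\Phi_{v,a}\}$, because the ball has diameter at most $h$. So Lemma 5 applies to every pair. Averaging over pairs, the claim shows that $\sum_{v,a}\Psi_{v,a}$ drops by $\Omega(n_0^2/(hB))$.

Once a lineage has at most $x$ nodes, this sum is at most $x^2h\ell$. The charts of a lineage have disjoint lives, so $O(h^2\ell B)$ typical ones have $x/2<n_0\le x$. A lineage thus has $O(h^2\ell^2B)$ typical charts. By Lemma 2, with high probability every lineage has $O(h^2\ell^2B)$ charts in all. Lemma 4 now bounds their total size by $\tilde O(n)$.

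*Resources.* An attempt takes $\tilde O(n)$ time. Dynamic programming over the number of moves creates a chart in $\tilde O(n_0^2)$ time and $\tilde O(n_0)$ space. Each split is charged to the chart created on its ball. Summing over the $O(\ell)$ scales completes the proof. ∎

There are therefore $\tilde O(n)$ failures in all. Every step but the last has one, so Algorithm 1 returns after $\tilde O(n)$ steps.

### 4.3 Flagged edges

We keep a *record* of the run. It holds the numbers $\lambda_k$ and, for each node of each chart, the successive values of $q_v$ with their intervals of steps. A failure adds two entries. By Proposition 3, there is a fixed bound $E=\tilde O(n)$ on the numbers of entries and steps that holds with high probability.

**Lemma 6.** On the event of Proposition 3, the flagged edges and their flag counts can be enumerated over the whole run in $\tilde O(n^2)$ time and $\tilde O(n)$ space.

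*Proof.* Suppose $e$ is flagged in a chart where neither of its ends fails. Then $\bar c_e(p)\le-2r\lambda_k$. The guard $(i,j)$ given by (C2) has $|d_i|+|d_j|\ge2r\lambda_k$, so one of its ends fails. It therefore suffices to examine the failed nodes and their neighbours along guards. This makes $\tilde O(n)$ examinations in all.

To examine $v$, go through every chart that has contained $v$ and every opposite node $x$ of that chart. The pair $(q_v,q_x)$ is constant on each of $\log^{O(1)}n$ intervals. For $e=\{v,x\}$, list the steps of each interval with $2r\lambda_k\le-\bar c_e(q)$, using a range-minimum tree on the $\lambda_k$.

These are flag steps of $e$, so there are at most $2\ell$ of them. Merging the lists gives the flag steps of all edges at $v$ in $\tilde O(n)$ time and space. Within a step, each edge is processed only at its first examined end. ∎

**Proposition 4.** With high probability, $|H|=\tilde O(n)$ throughout the run.

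*Proof.* By Proposition 3 and Appendix A, $\tilde O(n)$ guards are created. It remains to count the edges added in line 5.

Let $\mathcal F$ consist of all sets of the form "edges flagged at least $f$ times" that arise from some record with at most $E$ entries and steps. This family depends only on the cost matrix.

The charts, scales, nodes and intervals of a record can be chosen in $N^{O(E)}$ ways. Given them, the flags are determined by the signs of at most $E^3$ affine functions $c_{i,j}-q_i+q_j+2r\lambda_k$ of at most $2E$ real variables. These have at most $(2E^3+1)^{2E}$ sign patterns. So $\Gamma=\ln|\mathcal F|+5\ell$ is $\tilde O(n)$.

Imagine that the coins of line 5 are drawn in advance. Let $S_f$ be the set of edges whose $f$-th coin succeeds. By a union bound and Lemma 2, with high probability every $Y\in\mathcal F$ and every $f\le2\ell$ satisfy
$$Y\cap S_f=\emptyset\ \Longrightarrow\ 2^{f-2\ell}|Y|\le\Gamma,\qquad\quad|Y\cap S_f|\le2\cdot2^{f-2\ell}|Y|+\Gamma.$$

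Let $Y_f\in\mathcal F$ be the set of edges actually flagged at least $f$ times. Edges of $H$ are never flagged, so $Y_{f+1}\cap S_f=\emptyset$. The two inequalities give $|Y_{f+1}\cap S_{f+1}|\le5\Gamma$. The same bound holds for $Y_1\cap S_1$, since $|Y_1|\le n^2$. Line 5 adds exactly the edges of $\bigcup_f(Y_f\cap S_f)$, hence at most $10\ell\Gamma$ edges. ∎

### 4.4 Main algorithm

**Theorem 1.** The LSAPE and its dual, with arbitrary real costs and $n\le m$, can be solved exactly in
$$O(nm)+n^2\log^{O(1)}n$$
expected time, using $n\log^{O(1)}n$ working space in the worst case.

*Proof.* Consider a square instance first. By Propositions 2 and 3, Algorithm 1 returns an optimal pair after $\tilde O(n)$ steps with high probability. Lines 2 and 3 and the slack update take $\tilde O(n)$ time per step. Maintaining $M$ and $z$ takes $O(|H|^2\log n)=\tilde O(n^2)$ time by Proposition 4. Charts, flags and guards take $\tilde O(n^2)$ time by Proposition 3, Lemma 6 and Appendix A. The space used is $\tilde O(n)$.

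Weights and counters are multiples of $h^{-Ah}$ and are at most $N^h$. They thus have $\log^{O(1)}n$ bits, and each random choice takes polylogarithmic expected time.

Give the run a time budget $\tilde O(n^2)$ and a space budget $\tilde O(n)$, large enough that it succeeds with probability at least $1/2$. When it returns, check $\bar c(z)\ge0$ in $O(n^2)$ time, which certifies optimality. Restart unless this check is reached and passed. The expected number of runs is at most $2$.

Proposition 1 now gives expected time $O(nm)+\tilde O(n^2)\log^2m$. If $m\le n^2$, the second term is $\tilde O(n^2)$. Otherwise it is $O(nm)$. ∎

The time is $O(nm)$ as soon as $m/n$ exceeds a fixed power of $\log n$.

The space bound does not rely on packing information into long real numbers. Suppose the costs are integers bounded by $m^{O(1)}$. Normalize $z_1=0$ and take each $\eta_k$ to be a power of two. Then $z$ and $p$ are polynomially bounded integers, and every stored number has $\log^{O(1)}m$ bits. The algorithm uses $n\log^{O(1)}m$ bits in all.

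## 5 A Matching Lower Bound

Since the output is write-only, its length alone does not bound the memory. The next result shows that the memory of Theorem 1 is nevertheless needed.

**Theorem 2.** Let $n\le m$. Suppose a randomized algorithm makes at most $T$ reads of the cost matrix and uses $S\ge\log_2n$ bits of memory. Suppose that, for all costs in $\{0,1,3\}$, it writes an optimal $\rho_1,\dots,\rho_n$ in this order with probability at least $2/3$. Then $TS=\Omega(n^2m)$.

*Proof.* All removals and insertions will cost $1$. Substitutions cost $3$, and so are never used, unless stated otherwise.

Detecting a single substitution of cost $0$ needs $\Omega(nm)$ reads, which proves the theorem when $S=\Omega(n)$. We may thus assume that $k=100S$ is at most $n/40$. Put $t=\lfloor n/(4k)\rfloor$.

*The instances.* Take $k$ disjoint gadgets, each with rows $a_x,d_x$ and columns $b_x,e_x$ for $1\le x\le t$. The pair $d_te_t$ has cost $1$, hence gain $1$. The following pairs have cost $0$, hence gain $2$:
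$$a_xb_x,\qquad d_1b_x,\qquad d_xe_x\ \ (x<t),\qquad d_xe_{x-1}\ \ (x>1).$$
The other $m'\ge m/2$ columns are shared. Each gadget is independently *marked* with probability $1/2$. In a marked gadget, a uniform one of the $Q=tm'$ entries between its rows $a_x$ and the shared columns receives cost $0$.

Without using a mark, a gadget gains at most $4t-1$, and equality forces $\rho_{d_x}=e_x$ for all $x$. Using its mark, it can gain $4t$, which forces $\rho_{d_x}\ne e_x$ for all $x$. An optimal solution therefore *serves* exactly one gadget per marked column, and every row $d_x$ shows whether its gadget is served.

Order the rows so that, for each $x$, the $k$ rows $d_x$ are consecutive. Each of these $t$ *windows* of the output reveals the served set. Each gadget in turn marks a new column with probability at least $\frac12(1-k/m')\ge0.47$. So the served set has at least $k/4$ members with probability at least $0.9$.

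*Short computations.* Consider a deterministic procedure that makes at most $kQ/32$ reads and then names at least $k/4$ gadgets. Each read discovers a mark with conditional probability at most $1/Q$. By Lemma 2, at most $k/8$ marks are found, except with probability $e^{-k/16}$.

Given the reads, the other gadgets are marked independently, each with probability at most $1/2$. So all the named gadgets are marked with probability at most $e^{-k/16}+2^{-k/8}\le2e^{-k/16}$.

*Cutting the run.* Fix the algorithm's random choices for each read number and memory state, so that it is correct with probability at least $2/3$ on our distribution. Suppose $T\le t\lfloor kQ/32\rfloor$, and cut the run into $t$ segments of at most $\lfloor kQ/32\rfloor$ reads. Some window is written entirely within one segment.

A segment is a procedure determined by its index, its initial memory and its initial output position. There are at most $t(n+1)2^S\le2^{3S}$ such procedures. Apply the preceding bound to the first complete window of each. The algorithm is then correct with probability at most
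$$0.1+2^{3S+1}e^{-k/16}<2/3,$$
a contradiction. Hence $T=\Omega(tkQ)=\Omega(n^2m/S)$. ∎

By Markov's inequality, the same bound applies to algorithms that are always correct and have expected time $T$.

## Conclusion

The LSAPE with real costs can be solved exactly in time nearly linear in the size of the cost matrix, with working space nearly linear in the smaller set. For polynomially bounded integer costs and ordered output, the least possible product of time and space is $\min\{n,m\}^2\max\{n,m\}$, up to logarithmic factors. This is the bound that [6] obtains for time alone.

The algorithm is randomized and its logarithmic exponents are large, so no practical gain is claimed. We do not obtain a deterministic version, or time exactly $O(nm)$ on square instances.

## A Managing the guards

We maintain (C2) in one chart by Eppstein's technique [12]. Creating a chart inserts its nodes, a split deletes nodes, and changing $p_v$ is a deletion followed by an insertion.

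**Lemma 7.** A sequence of $I\le N^{O(1)}$ insertions and deletions can be processed in $O(I\ell^2N)$ time, creating $O(I\ell^2)$ guards.

*Proof.* The nodes of $W$ are partitioned into groups. When a group $G$ is formed, nodes are visited one at a time, starting in $G$. The current node examines the edges that join it to unvisited nodes of $W$ and have an end in $G$.

If there is such an edge, one of least $\bar c(p)$ becomes a guard of $G$, directed away from the current node, and its head is visited next. Otherwise the visit continues at an unvisited node of $G$, or ends if there is none. This creates at most $2|G|$ guards in $O(|G|N)$ time. Each node is the head of at most one of them and the tail of at most one.

An inserted node forms a singleton group of rank $0$. When a node is deleted, its guards are removed, and the tail of each guard directed to it moves to a new singleton group. Two groups of rank $j$ are merged into a newly formed group of rank $j+1$, and their old guards are dropped.

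A group of rank $j$ has at most $2^j$ nodes. If $I'$ singletons are created in all, there are at most $1+\log_2I'$ groups between updates. Hence $I'\le I(1+\log_2I')$, so $I'=O(I\ell)$. This gives $O(\ell)$ guards per node. The groups formed have total size $O(I'\ell)$, which gives the stated costs.

Finally, let $e$ be an edge inside $W$, and let $G$ be the most recently formed group that currently contains an end of $e$. Both ends were present when $G$ was formed. The end $x$ visited first examined $e$ and received a guard $f$ with $\bar c_f(p)\le\bar c_e(p)$. If the head of $f$ had since been deleted, $x$ would be in a more recent group. So $f$ is still a guard. ∎
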